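\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\IA}{\mbox{\textup{IA-FTRL}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]

\title{Best-of-Both-Worlds FTRL for Linear Bandits:\\
A Short Proof with Optimal Gap Dependence under Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

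\begin{abstract}
We revisit \emph{best-of-both-worlds} (BOBW) learning for linear bandits with $K$ actions in dimension $d$. Zhao and Tan recently introduced \emph{information-acquisition follow-the-regularized-leader} (\IA{}). They proved that its regret over $T$ rounds is $\cO(\sqrt{dT\log K})$ against an adversary and, up to an instance constant, $\cO(c^*\log K\cdot\log T+\sqrt{Cd\log K}\,\Dm^{-129/256})$ in a stochastic environment with corruption budget $C$. Here $c^*$ is the constant in the instance-dependent lower bound and $\Dm$ is the smallest gap. Their proof uses more than thirty lemmas.

We give a self-contained proof of this theorem, for the same algorithm and parameters, built from three lemmas and an induction. The estimated gaps obey a linear recursion, which we solve exactly, and the error term in the solution is controlled by the potential that already proves the adversarial bound. The argument also lowers the corruption term to $\cO(\sqrt{Cd\log K/\Dm})$. This matches the known lower bound in its dependence on $C$ and $\Dm$, and closes a gap left open by Zhao and Tan.
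\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly picks one of $K$ vectors in $\R^d$ and sees a noisy value of an unknown linear loss at the chosen vector. If an adversary may change the loss between rounds, regret $\cO(\sqrt{dT\log K})$ is achievable~\cite{BCK12}. If the loss is fixed, the optimal regret grows like $c^*\log T$, where $c^*$ is the value of an allocation problem~\cite{LS17}. Since one action can carry information about others, $c^*$ may be far below $1/\Dm$.

A BOBW algorithm~\cite{BS12} must perform well in both regimes without being told which one it faces. Lee et al.~\cite{LLW21} obtained a stochastic leading term $\cO(c^*\log T\log(KT))$ by testing for the regime and switching between subroutines. Later algorithms based on follow-the-regularized-leader (FTRL) need no test, but their bounds scale with $1/\Dm$ in place of $c^*$~\cite{IT23,KZL23,DWZ23,ITH24}. The main theorem of Zhao and Tan~\cite[Theorem~3.1]{ZT26} shows that FTRL can attain a leading term $\cO(c^*\log K\cdot\log T)$.

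Their algorithm, \IA{}, is short. Its analysis~\cite[Appendices~B and~C]{ZT26}, the only one we know of, propagates several families of high-order moments through stopped and compensated processes.
\begin{quote}
\textbf{Motivating Question 1 (Simplicity).}
Does the full guarantee of \IA{} have a short and elementary proof?
\end{quote}
That analysis also loses a factor $\Dm^{-1/256}$ against the corruption lower bound of the same paper, whose authors ask for the correct dependence~\cite[Section~6]{ZT26}.
\begin{quote}
\textbf{Motivating Question 2 (Corruption).}
Can this factor be removed without changing the algorithm?
\end{quote}

\subsection{Overview of the Main Results}

The answer to both questions is yes. Table~\ref{tab:comparison} compares the bounds.

\begin{table}[ht]
\centering
\caption{Regret terms in the corrupted stochastic regime, without remainders independent of $T$ and $C$. The corruption lower bound holds on instances with $d=2$, $K=3$ and $c^*=\Theta(1)$, for $C\ge\Dm^{-1}$ and $T\ge C/\Dm$.}
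\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
&&\textbf{Logarithmic term}&\textbf{Corruption term}\\
\midrule
Upper bounds&\cite[Theorem~3.1]{ZT26}&$\cO(c^*\log K\log T)$&$\cO(\sqrt{Cd\log K}\,\Dm^{-129/256})$\\
&Theorem~\ref{thm:main} below&$\cO(c^*\log K\log T)$&$\cO(\sqrt{Cd\log K}\,\Dm^{-1/2})$\\
\midrule
Lower bounds&\cite{LS17}&$\Omega(c^*\log T)$&--\\
&\cite[Theorem~3.2]{ZT26}&--&$\Omega(\sqrt C\,\Dm^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
On a finite action set, \IA{} has regret $\cO(\sqrt{dT\log K})$ in the adversarial regime and
\[
\cO\Bigl(c^*\log K\cdot\log T+M_{\cA,\theta}+\sqrt{Cd\log K/\Dm}\Bigr)
\]
in the corrupted stochastic regime, where $M_{\cA,\theta}<\infty$ depends on neither $T$ nor $C$.
\end{theorem}

\subsection{Main Techniques}

We keep the outer plan of~\cite{ZT26}. When the empirical gaps are accurate, the exponential weights concentrate on the optimal action $a^*$, and the learner's exploration can be compared with a rescaled optimal allocation. The feasibility, stability and comparison computations behind this plan are due to Zhao and Tan. We reprove them in Lemma~\ref{lem:good} and Appendix~\ref{app:feasible}, and we invoke no result of~\cite{ZT26}. What we replace is the hard part, namely the proof that the empirical gaps are accurate.

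\paragraph{Challenge 1: Multiplicative Noise}
The noise that \IA{} allows in an estimate is proportional to the estimate itself. Zhao and Tan shift each estimated cumulative loss difference by a deterministic buffer and discard the histories that cross a lower boundary. They then solve one nonlinear recursion for inverse moments and another for positive moments.
\begin{itemize}[leftmargin=*]
\item \textbf{Technique 1: an exact solution.}
Call the amount by which $a^*$ trails the empirical leader its \emph{deficit}. We add twice the running maximum of the deficit to the buffer. The shifted process is then positive on every history, and it satisfies $W_{s+1}=(1+\eta_s)W_s+f_s$ for small martingale differences $\eta_s$. Variation of constants expresses $W_t$ through the products $\prod(1+\eta_s)$. One maximal inequality for these products bounds all empirical gaps from both sides. Corruption is just a part of $f_s$.
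\end{itemize}

\paragraph{Challenge 2: The Deficit of the Optimal Action}
The resulting bounds are useful only if the deficit stays small. In~\cite{ZT26} this takes three further moment estimates over the whole history and a dyadic stopping argument.
\begin{itemize}[leftmargin=*]
\item \textbf{Technique 2: keeping the potential.}
The usual regret proof ends by dropping a nonnegative potential. This potential dominates the deficit, so optional stopping bounds the deficit by $2C$ plus the penalty and stability costs paid so far. These costs are in turn negligible whenever the empirical gaps are accurate. An induction on $t$ combines the two facts. Only a first moment of the deficit is needed, and the burn-in caused by corruption lasts $\cO(C/\Dm)$ rounds.
\end{itemize}
Appendix~\ref{app:literature} describes precedents for both techniques.

\section{Preliminaries}

The action set $\cA$ consists of $K\ge2$ vectors of Euclidean norm at most one that span $\R^d$. In round $t$ the environment picks $\theta_t\in\R^d$ such that the losses $\ell_t(a)=a^\top\theta_t$ lie in $[-1,1]$ for all $a\in\cA$. The learner draws $A_t\in\cA$ and observes $Y_t\in[-1,1]$. Let $\cF_{t-1}$ be generated by the first $t-1$ rounds together with $\theta_t$, and write $\E_{t-1}=\E[\,\cdot\mid\cF_{t-1}]$. The feedback satisfies $\E[Y_t\mid\cF_{t-1},A_t]=\ell_t(A_t)$, and the regret is
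\[
\Reg=\max_{u\in\cA}\E\sum_{t=1}^T(A_t-u)^\top\theta_t\,.
\]

\paragraph{Regime of the Environment}
In the \emph{adversarial regime}, $\theta_t$ may depend arbitrarily on the past and on the environment's own randomness. In the \emph{corrupted stochastic regime}, there are a fixed $\theta$ with $\max_a|a^\top\theta|\le1$ and a constant $C\ge0$, both unknown, such that almost surely
\[
\sum_{t\le T}\kappa_t\le C\,,\qquad\text{where }\kappa_t=\max_{a\in\cA}|a^\top(\theta_t-\theta)|\,.
\]
As in~\cite{ZT26}, the minimizer $a^*$ of $a^\top\theta$ is assumed unique. Put $\Delta(a)=(a-a^*)^\top\theta\in[0,2]$ and $\Dm=\min_{a\ne a^*}\Delta(a)$. The \emph{stochastic regime} is the case $C=0$.

\paragraph{Sampling Allocations and Information-Acquisition Complexity}
Write $\|x\|_M^2=x^\top Mx$, and $M(n)=\sum_an_aaa^\top$ for $n\in[0,\infty)^\cA$. We call $n$ a \emph{sampling allocation} if
\begin{equation}\label{eq:allocation}
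M(n)\succ0\qquad\text{and}\qquad\|a\|_{M(n)^{-1}}^2\le\Delta(a)^2/2\quad\text{for all }a\ne a^*\,.
\end{equation}
Its cost is $c^n=\sum_an_a\Delta(a)$ and its mass is $N_n=\sum_an_a$. The \emph{information-acquisition complexity} $c^*$ is the infimum of $c^n$ over all sampling allocations.

\paragraph{Additional Notation and Classical Tools}
Throughout, $\Lambda=\log(eK)$ and $D=d\Lambda$. The function $\chi(x)=e^x+e^{-x}-2$ is even, convex and increasing in $|x|$. It satisfies $0\le\chi(x)\le e^{|x|}$, and $\chi(x)\le\frac32x^2$ when $|x|\le1$. We use optional stopping at bounded times and the following two facts.
\begin{itemize}[leftmargin=*]
\item \emph{Ville's inequality}~\cite{Vil39}. A nonnegative supermartingale started at $1$ reaches a level $y>0$ with probability at most $1/y$, conditionally on the initial $\sigma$-algebra.
\item \emph{The Kiefer--Wolfowitz theorem}~\cite{KW60}. Some distribution $\pi$ on $\cA$ has $M(\pi)\succ0$ and $\|a\|_{M(\pi)^{-1}}^2\le d$ for all $a\in\cA$.
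\end{itemize}

\section{Finite Action Sets}

\subsection{Algorithm}

We recall \IA{} from~\cite[Section~3.1]{ZT26}, with the constraints in the equivalent explicit form given there. Its parameters are
\[
\beta_t=16d+\sqrt{dt/\Lambda}\quad(t\ge0)\,,\qquad
\Gamma_t=4d/\beta_t\le1/4\,,\qquad
B=2^{25}\lceil256+\log(2K)\rceil\,.
\]
In round $t$, let $\widehat L_{t-1,a}=\sum_{s<t}a^\top\widehat\theta_s$, let $r_t$ minimize $\widehat L_{t-1,a}$ over $a\in\cA$, and set
\[
Z_{t,a}=\widehat L_{t-1,a}-\widehat L_{t-1,r_t}\,,\qquad
\widehat\Delta_t(a)=\min\Bigl\{2,\frac{Z_{t,a}}t\Bigr\}\,,\qquad
q_{t,a}=\frac{e^{-Z_{t,a}/\beta_t}}{\sum_be^{-Z_{t,b}/\beta_t}}\,.
\]
Thus $q_t$ is the FTRL distribution for the entropy regularizer. Let $\bar a_t=\sum_aq_{t,a}a$ be its mean. The learner chooses a distribution $p_t$ on $\cA$ that minimizes $\langle p,\widehat\Delta_t\rangle$ subject to the following constraints for all $a,b\in\cA$:
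\begin{subequations}\label{eq:program}
\begin{align}
p_a&\ge(1-\Gamma_t)q_{t,a}\,,\label{eq:mix}\\
|(a-r_t)^\top M(p)^{-1}b|&\le\beta_t+Z_{t,a}/B\,,\label{eq:mag}\\
\|a-r_t\|_{M(p)^{-1}}^2&\le\beta_t+Z_{t,a}^2/(Bt)\,,\label{eq:var}\\
\cC_t(p):=\beta_t\sum_{a,b}q_{t,a}\,p_b\,\chi\Bigl(\frac{(a-\bar a_t)^\top M(p)^{-1}b}{\beta_t}\Bigr)&\le2d/\beta_t\,.\label{eq:stab}
\end{align}
\end{subequations}
It then plays $A_t\sim p_t$ and sets $\widehat\theta_t=M(p_t)^{-1}A_tY_t$. A minimizer exists on every history (Appendix~\ref{app:feasible}), and ties may be broken by any fixed measurable rule.

\paragraph{Immediate Consequences}
The definitions give $2^{25}\Lambda\le B\le2^{33}\Lambda$, $d/\beta_t\le\sqrt{D/t}$ and $q_{t,a}\le e^{-Z_{t,a}/\beta_t}$. By \eqref{eq:mix}, $p_t-q_t$ is $\Gamma_t$ times a difference of two distributions, so
\begin{equation}\label{eq:explore}
|\langle p_t-q_t,f\rangle|\le8\sqrt{D/t}\,\max_a|f(a)|\qquad(f\in\R^\cA)\,.
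\end{equation}
Since $\E_{t-1}[A_tA_t^\top]=M(p_t)$ and $|Y_t|\le1$, constraints \eqref{eq:mag} and \eqref{eq:var} show that $g_{t,a}=(a-r_t)^\top\widehat\theta_t$ satisfies
\begin{equation}\label{eq:estimator}
\E_{t-1}[g_{t,a}]=(a-r_t)^\top\theta_t\,,\qquad
|g_{t,a}|\le\beta_t+\frac{Z_{t,a}}B\,,\qquad
\E_{t-1}[g_{t,a}^2]\le\beta_t+\frac{Z_{t,a}^2}{Bt}\,.
\end{equation}
The middle bound gives $\max_aZ_{t+1,a}\le(1+2/B)\max_aZ_{t,a}+2\beta_t$. Hence each $Z_{t,a}$ is a bounded random variable, and all expectations below are finite.

\subsection{Regret Upper Bound}

\begin{proposition}\label{prop:main}
In the adversarial regime, \IA{} satisfies $\Reg\le16D+22\sqrt{DT}$. In the corrupted stochastic regime it satisfies, for every sampling allocation $n$,
\begin{equation}\label{eq:main}
\Reg\le2^{13}Bc^n\log T+2^{56}\Lambda\bigl(N_n+d\Dm^{-2}\bigr)+2^{11}\sqrt{DC/\Dm}\,.
\end{equation}
\end{proposition}

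Choosing an allocation of nearly minimal cost gives the main result. The short deduction, including the case $c^*=0$, is in Appendix~\ref{app:theorem}.

\begin{theorem}\label{thm:main}
For every finite action set and every $T\ge1$, \IA{} simultaneously satisfies $\Reg=\cO(d\log K+\sqrt{dT\log K})$ in the adversarial regime and
\[
\Reg=\cO\Bigl(c^*\log K\cdot\log T+M_{\cA,\theta}+\sqrt{Cd\log K/\Dm}\Bigr)
\]
in the corrupted stochastic regime. The implied constants are absolute. Here $M_{\cA,\theta}=(N_{n^\circ}+d\Dm^{-2})\log K$ for any fixed sampling allocation $n^\circ$ with $c^{n^\circ}\le2c^*$, and such an allocation always exists.
\end{theorem}

This implies \cite[Theorem~3.1]{ZT26}. Indeed $\Dm^{-1/2}=\cO(\Dm^{-129/256})$, and the remainder defined there is at least of order $(N_{n^\circ}+d\Dm^{-5/2})\log K$.

\subsubsection{Proof of Proposition~\ref*{prop:main}}

\paragraph{Step 1: One Potential for the Regret and the Deficit}
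Let $F_t(\beta)=\beta\log\sum_ae^{-Z_{t,a}/\beta}\ge0$, and define
\[
\varepsilon_t=\underbrace{F_t(\beta_t)-F_t(\beta_{t-1})}_{\text{penalty}}+\underbrace{\cC_t(p_t)}_{\text{stability}}\,,\qquad
S_t=16D+\sum_{s=1}^t\E[\varepsilon_s]\,.
\]
The derivative $F_t'(\beta)$ is the entropy of the distribution proportional to $e^{-Z_{t,a}/\beta}$, so it lies in $[0,\Lambda]$. Together with $\beta_t-\beta_{t-1}\le\sqrt{d/(\Lambda t)}$ and \eqref{eq:stab}, this gives
\begin{equation}\label{eq:eps}
0\le\varepsilon_t\le3\sqrt{D/t}\,.
\end{equation}
In the corrupted stochastic regime, let $U_t=\max_{s\le t}Z_{s,a^*}$ be the running maximum of the deficit.

\begin{lemma}[Potential bounds]\label{lem:potential}
In every regime,
\begin{equation}\label{eq:decomposition}
\Reg\le S_T+\sum_{t=1}^T\E\langle p_t-q_t,\ell_t\rangle\,.
\end{equation}
In the corrupted stochastic regime, for all $t\le T$ and $h>0$,
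\begin{equation}\label{eq:deficit}
\E[Z_{t,a^*}]\le S_{t-1}+2C\,,\qquad\PP(U_t>h)\le\frac{S_{t-1}+2C}h\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u\in\cA$ and, for $t\ge0$, let
\[
\Phi_t=\beta_t\log\sum_a\exp\bigl((\widehat L_{t,u}-\widehat L_{t,a})/\beta_t\bigr)=Z_{t+1,u}+F_{t+1}(\beta_t)\,.
\]
Then $\Phi_0\le16D$ and $\Phi_t\ge Z_{t+1,u}\ge0$. Put $y_a=(a-\bar a_t)^\top\widehat\theta_t/\beta_t$. Substituting $\widehat L_{t,u}-\widehat L_{t,a}=Z_{t,u}-Z_{t,a}-(\bar a_t-u)^\top\widehat\theta_t-\beta_ty_a$ yields
\[
\Phi_t-\Phi_{t-1}=F_t(\beta_t)-F_t(\beta_{t-1})-(\bar a_t-u)^\top\widehat\theta_t+\beta_t\log\sum_aq_{t,a}e^{-y_a}\,.
\]
We have $\log x\le x-1$ and $\sum_aq_{t,a}(e^{y_a}-1)\ge\sum_aq_{t,a}y_a=0$. So the last term is at most $\beta_t\sum_aq_{t,a}\chi(y_a)$, whose conditional mean is at most $\cC_t(p_t)$ because $|Y_t|\le1$. Hence
\begin{equation}\label{eq:drift}
\E_{t-1}[\Phi_t]\le\Phi_{t-1}+\varepsilon_t-(\bar a_t-u)^\top\theta_t\,.
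\end{equation}
Summing and using $\Phi_T\ge0$ gives $\sum_{t\le T}\E[(\bar a_t-u)^\top\theta_t]\le S_T$, which proves \eqref{eq:decomposition}.

Now take $u=a^*$, so that $(\bar a_s-a^*)^\top\theta_s\ge-2\kappa_s$. Since $\varepsilon_s,\kappa_s\ge0$, optional stopping in \eqref{eq:drift} gives $\E[\Phi_\nu]\le S_{t-1}+2C$ for every stopping time $\nu\le t-1$. The choice $\nu=t-1$ proves the first bound in \eqref{eq:deficit}. For the second, stop at the first $s\le t-1$ with $\Phi_s>h$, or at $t-1$ if there is none. Then $U_t>h$ implies $\Phi_\nu>h$, and Markov's inequality applies.
\end{proof}

By \eqref{eq:explore}, \eqref{eq:eps} and \eqref{eq:decomposition}, $\Reg\le16D+11\sum_{t\le T}\sqrt{D/t}\le16D+22\sqrt{DT}$. This is the adversarial claim. From now on the regime is corrupted stochastic.

\paragraph{Step 2: Solving the Recursion for the Empirical Gaps}

\begin{lemma}[Two-sided gap bound]\label{lem:gaps}
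Let $2\le t\le T$ and $m=\lceil t/2\rceil$, and let $h$ be a constant with $h\ge3B\beta_t$ and $h^2\ge2Bt\beta_t$. There is a random variable $R\ge1$ with
\begin{equation}\label{eq:tail}
\PP(R\ge y\mid\cF_{m-1})\le e^2y^{-8}\qquad(y>0)
\end{equation}
such that, almost surely, for all $a\in\cA$ and with $V=2CR+2U_t+h$,
\begin{equation}\label{eq:sandwich}
\frac{t\Delta(a)}{3R}-V\le Z_{t,a}-Z_{t,a^*}\le R\Bigl(Z_{m,a}+\frac{t\Delta(a)}2+V\Bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$. For $m\le s\le t$, consider the $\cF_{s-1}$-measurable variable
\begin{equation}\label{eq:shift}
W_s=Z_{s,a}-Z_{s,a^*}+2U_s+h\ \ge\ Z_{s,a}+Z_{s,a^*}+h\ >\ 0\,.
\end{equation}
The increment of $Z_{s,a}-Z_{s,a^*}$ is $\xi_s=g_{s,a}-g_{s,a^*}$. Its conditional mean $\mu_s=(a-a^*)^\top\theta_s$ satisfies $|\mu_s|\le2$ and $|\mu_s-\Delta(a)|\le2\kappa_s$. By \eqref{eq:estimator}, \eqref{eq:shift} and the assumptions on $h$,
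\[
|\xi_s-\mu_s|\le3\beta_t+\frac{Z_{s,a}+Z_{s,a^*}}B\le\frac{W_s}B\,,\qquad
\E_{s-1}[\xi_s^2]\le4\beta_t+\frac{2(Z_{s,a}^2+Z_{s,a^*}^2)}{Bs}\le\frac{2W_s^2}{Bs}\,.
\]
Therefore $\eta_s=(\xi_s-\mu_s)/W_s$ satisfies
\begin{equation}\label{eq:eta}
\E_{s-1}[\eta_s]=0\,,\qquad|\eta_s|\le1/B\,,\qquad\E_{s-1}[\eta_s^2]\le4/(Bt)\,,
\end{equation}
and $W_{s+1}=(1+\eta_s)W_s+\mu_s+2(U_{s+1}-U_s)$. Let $\Pi_s=\prod_{j=m}^{s-1}(1+\eta_j)>0$. Dividing the recursion by $\Pi_{s+1}$ and summing gives
\begin{equation}\label{eq:solution}
W_t=\Pi_tW_m+\sum_{s=m}^{t-1}\frac{\Pi_t}{\Pi_{s+1}}\bigl(\mu_s+2(U_{s+1}-U_s)\bigr)\,.
\end{equation}
Define $R$ as the largest of the numbers $\Pi_s^2$ and $\Pi_s^{-2}$, over all $m\le s\le t$ and all actions $a$. Every coefficient $\Pi_t/\Pi_s$ lies in $[1/R,R]$. Since $U_s$ is nondecreasing and $\sum_s|\mu_s-\Delta(a)|\le2C$, it follows that
\[
\frac{(t-m)\Delta(a)}R-2CR\le W_t\le R\bigl(W_m+(t-m)\Delta(a)+2C+2(U_t-U_m)\bigr)\,.
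\]
These bounds imply \eqref{eq:sandwich}, because $t/3\le t-m\le t/2$ and $W_m\le Z_{m,a}+2U_m+h$.

It remains to prove \eqref{eq:tail}. Let $\lambda=\pm16\Lambda$. For $|z|\le1/B$, Bernoulli's inequality gives $(1+z)^{\lambda-2}\le(1-1/B)^{-18\Lambda}\le4/3$. Taylor's formula then gives $(1+z)^\lambda\le1+\lambda z+\lambda^2z^2$. By \eqref{eq:eta},
\[
\E_{s-1}[(1+\eta_s)^\lambda]\le1+\frac{4\lambda^2}{Bt}\le e^{\Lambda/t}\,.
\]
So $e^{-(s-m)\Lambda/t}\,\Pi_s^\lambda$ is a positive supermartingale started at $1$. There are $2K\le e^\Lambda$ of these, one for each action and each sign of $\lambda$. If $R\ge y$, one of them reaches $e^{-\Lambda}y^{8\Lambda}$. Ville's inequality and a union bound give
\[
\PP(R\ge y\mid\cF_{m-1})\le\min\{1,(e^2y^{-8})^\Lambda\}\le e^2y^{-8}\,.\qedhere
\]
\end{proof}

\paragraph{Step 3: The Cost of a Good Round}
Fix a sampling allocation $n$, and let $N=N_n+2\Dm^{-2}$. Define a burn-in time and two thresholds by
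\begin{equation}\label{eq:tau}
\tau=\frac{192C}{\Dm}+2^{94}\Bigl(\frac D{\Dm^4}+\frac{\Lambda N^2}d\Bigr)\,,\qquad
x_t=\Bigl(\frac t\tau\Bigr)^{1/8}\,,\qquad
h_t=\frac{t\Dm}{48x_t}=\frac{\tau\Dm}{48}\,x_t^7\,.
\end{equation}
They are chosen so that, for $t\ge\tau$,
\begin{equation}\label{eq:thresholds}
\begin{aligned}
&\text{(a) }\ 4Cx_t\le h_t\,,&\qquad
&\text{(b) }\ h_t^2\ge2Bt\beta_t\ \text{ and }\ 3B\beta_t\le h_t\le t/24\,,\\
&\text{(c) }\ 288Bx_t^2N/t\le\Gamma_t\,,&
&\text{(d) }\ Ke^{-h_t/\beta_t}\le t^{-4}\,.
\end{aligned}
\end{equation}
To check these, note that $x_t\ge1$ and $t\ge2^{90}D$. Hence $\beta_t\le2\sqrt{Dt}/\Lambda$ and $B\beta_t\le2^{34}\sqrt{D\tau}\,x_t^4$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item This follows from $\tau\Dm\ge192C$.
\item Since $\sqrt\tau\,\Dm^2\ge2^{47}\sqrt D$, we have $h_t^2\ge2^{-12}\tau^2\Dm^2x_t^{14}\ge2^{35}\tau\sqrt{D\tau}\,x_t^{12}\ge2Bt\beta_t$. Also $h_t\le t/24$ because $\Dm\le2$, and the two bounds together give $h_t\ge48B\beta_t$.
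\item The claim is $72B\beta_tx_t^2N\le dt$. Its left side is at most $2^{41}N\sqrt{D\tau}\,x_t^6$, and $2^{41}N\sqrt D\le d\sqrt\tau$.
\item By (b), $h_t/\beta_t\ge\sqrt{2Bt/\beta_t}\ge2^{12}\Lambda(t/D)^{1/4}$. As $d\le K$, we have $\log D\le2\Lambda$, so $\log(Kt^4)\le9\Lambda+16(t/D)^{1/4}\le h_t/\beta_t$.
\end{enumerate}
For $\tau\le t\le T$, let $R_t$ be the variable given by Lemma~\ref{lem:gaps} with $h=h_t$, and define the good event
\[
\cG_t=\{R_t\le2x_t\}\cap\{U_t\le h_t\}\,.
\]
For $t<\tau$, set $\cG_t=\varnothing$.

\begin{lemma}[Good rounds]\label{lem:good}
On $\cG_t$ we have $\varepsilon_t\le t^{-2}$ and, with $m=\lceil t/2\rceil$,
\begin{equation}\label{eq:good}
\langle p_t,\Delta\rangle\le t^{-2}+\frac{432BR_t^4}{t^2}\sum_{a\ne a^*}n_a\bigl(Z_{m,a}+t\Delta(a)\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R_t$. By \eqref{eq:thresholds}(a), the error in \eqref{eq:sandwich} satisfies $V\le4h_t\le t\Dm/(6R)$. Hence $r_t=a^*$, $Z_{t,a^*}=0$, and
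\begin{equation}\label{eq:ratio}
4h_t\le\frac{t\Delta(a)}{6R}\le Z_{t,a}\le R\bigl(Z_{m,a}+t\Delta(a)\bigr)\qquad(a\ne a^*)\,.
\end{equation}
In particular, \eqref{eq:thresholds}(d) gives $\delta:=\sum_{a\ne a^*}e^{-Z_{t,a}/(2\beta_t)}\le t^{-4}$.

\emph{Penalty and stability.}
Let $p$ be any distribution satisfying \eqref{eq:mix} and \eqref{eq:mag}. Fix $b$, and put $y_a=(a-a^*)^\top M(p)^{-1}b/\beta_t$ and $\bar y=\sum_aq_{t,a}y_a$. Convexity gives $\chi(y_a-\bar y)\le\frac12\chi(2y_a)+\frac12\chi(2\bar y)$. Jensen's inequality, $y_{a^*}=0$ and \eqref{eq:mag} then give
\[
\sum_aq_{t,a}\chi(y_a-\bar y)\le\sum_{a\ne a^*}q_{t,a}\chi(2y_a)
\le\sum_{a\ne a^*}\exp\Bigl(-\frac{Z_{t,a}}{\beta_t}+2+\frac{2Z_{t,a}}{B\beta_t}\Bigr)\le e^2\delta\,.
\]
Average over $b\sim p$, and note that $9\beta_t\le t$ by \eqref{eq:thresholds}(b). We obtain
\begin{equation}\label{eq:automatic}
\cC_t(p)\le e^2\beta_t\delta\le t^{-3}\le2d/\beta_t\,.
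\end{equation}
This applies to $p=p_t$. Also $F_t(\beta_t)\le\beta_t\log(1+\delta)\le t^{-3}$, so $\varepsilon_t\le2t^{-3}\le t^{-2}$.

\emph{Exploration.}
Obtain $\tilde n$ from $n$ by adding mass $2\Dm^{-2}$ at $a^*$. Its total mass is $N$. The matrix $H=M(\tilde n)$ dominates both $M(n)$ and $2\Dm^{-2}a^*a^{*\top}$. Thus $\|a^*\|_{H^{-1}}\le\Dm/\sqrt2$, and \eqref{eq:allocation} gives
\[
\|a-a^*\|_{H^{-1}}\le\sqrt2\,\Delta(a)\,,\qquad\|b\|_{H^{-1}}\le\sqrt2\qquad(a,b\in\cA)\,.
\]
Set $\rho=72BR^2/t$ and $p=(1-\rho N)q_t+\rho\tilde n$. By \eqref{eq:thresholds}(c), $\rho N\le\Gamma_t$, so $p$ is a distribution satisfying \eqref{eq:mix}. Since $M(p)\succeq\rho H$, Cauchy--Schwarz and \eqref{eq:ratio} yield
\[
|(a-a^*)^\top M(p)^{-1}b|\le\frac{2\Delta(a)}\rho\le\frac{Z_{t,a}}B\,,\qquad
\|a-a^*\|_{M(p)^{-1}}^2\le\frac{2\Delta(a)^2}\rho\le\frac{Z_{t,a}^2}{Bt}\,.
\]
So $p$ satisfies \eqref{eq:mag} and \eqref{eq:var}, and then also \eqref{eq:stab} by \eqref{eq:automatic}. By \eqref{eq:ratio} and $\Delta(a)\le2$, we have $\Delta\le6R\widehat\Delta_t$ on $\cA$. The optimality of $p_t$ therefore gives
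\[
\langle p_t,\Delta\rangle\le6R\langle p_t,\widehat\Delta_t\rangle\le6R\langle p,\widehat\Delta_t\rangle
\le12R\delta+\frac{6R\rho}t\sum_{a\ne a^*}n_aZ_{t,a}\,.
\]
Finally, $12R\delta\le24x_tt^{-4}\le t^{-2}$, and the upper bound in \eqref{eq:ratio} yields \eqref{eq:good}.
\end{proof}

\paragraph{Step 4: Bounding the Failure Probabilities by Induction}
We claim that, for all $0\le t\le T$,
\begin{equation}\label{eq:induction}
S_t\le25\sqrt{D\tau}\,,\qquad
\PP(\cG_s^c)\le\min\{1,2(\tau/s)^{7/8}\}\quad(1\le s\le t)\,.
\end{equation}
By \eqref{eq:tau}, both $25\sqrt{D\tau}$ and $2C$ are at most $\tau\Dm/96$. Hence the two bounds in \eqref{eq:induction} imply, respectively,
\begin{align}
S_t+2C&\le\tau\Dm/48\,,\label{eq:small}\\
\sum_{s\le t}\frac{\PP(\cG_s^c)}{\sqrt s}&\le\int_0^\tau z^{-1/2}\,dz+2\tau^{7/8}\int_\tau^\infty z^{-11/8}\,dz\le8\sqrt\tau\,.\label{eq:failures}
\end{align}
The claim holds for $t=0$ because $S_0=16D$. Suppose that it holds for $t-1$. The bound on $\PP(\cG_t^c)$ is trivial if $t<\tau$. Otherwise \eqref{eq:tail}, \eqref{eq:deficit}, and \eqref{eq:small} for $t-1$ give
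\[
\PP(\cG_t^c)\le\frac{e^2}{(2x_t)^8}+\frac{S_{t-1}+2C}{h_t}\le2x_t^{-7}=2(\tau/t)^{7/8}\,.
\]
So \eqref{eq:failures} holds for $t$. Using Lemma~\ref{lem:good} on $\cG_s$ and \eqref{eq:eps} on $\cG_s^c$, we conclude that
\[
S_t\le16D+\sum_{s\ge\tau}s^{-2}+3\sqrt D\cdot8\sqrt\tau\le25\sqrt{D\tau}\,.
\]
This completes the induction.

\paragraph{Putting the Terms Together}
It remains to bound the sum in \eqref{eq:decomposition}. Let $\tau\le t\le T$, $m=\lceil t/2\rceil$ and $a\ne a^*$. Unbiasedness, \eqref{eq:deficit} and \eqref{eq:small} give
\[
\E[Z_{m,a}]=\sum_{s<m}\E[(a-a^*)^\top\theta_s]+\E[Z_{m,a^*}]\le\frac{t\Delta(a)}2+2C+\frac{\tau\Dm}{48}\le t\Delta(a)\,.
\]
The variable $Z_{m,a}$ is $\cF_{m-1}$-measurable, and \eqref{eq:tail} gives $\E_{m-1}[R_t^4]\le\int_0^\infty\min\{1,e^2z^{-2}\}\,dz=2e<6$. Taking expectations in \eqref{eq:good} and using $432\cdot6\cdot2\le2^{13}$, we get
\begin{equation}\label{eq:perround}
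\E[\mathbf 1_{\cG_t}\langle p_t,\Delta\rangle]\le t^{-2}+2^{13}Bc^n/t\,.
\end{equation}
Apply \eqref{eq:explore} to $f=\ell_t$ on $\cG_t^c$, and to $f(a)=a^\top(\theta_t-\theta)$ on $\cG_t$, where $t\ge\tau$. Since $\langle q_t,\Delta\rangle\ge0$,
\[
\langle p_t-q_t,\ell_t\rangle\le8\sqrt{D/t}\,\mathbf 1_{\cG_t^c}+8\kappa_t\sqrt{D/\tau}+\mathbf 1_{\cG_t}\langle p_t,\Delta\rangle\,.
\]
Insert this in \eqref{eq:decomposition}, and use \eqref{eq:induction}, \eqref{eq:failures}, \eqref{eq:perround} and $8C\le\tau$:
\[
\Reg\le(25+64+1)\sqrt{D\tau}+1+2^{13}Bc^n\log T\le91\sqrt{D\tau}+2^{13}Bc^n\log T\,.
\]
By \eqref{eq:tau}, $\sqrt{D\tau}\le14\sqrt{DC/\Dm}+3\cdot2^{47}\Lambda(N_n+d\Dm^{-2})$. This proves \eqref{eq:main}.\qed

\section{Further Discussions}

\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{Optimality of the corruption term.}
By the lower bound in Table~\ref{tab:comparison}, neither exponent in $\sqrt{C/\Dm}$ can be reduced. That bound concerns fixed $d$ and $K$, and we make no claim about the optimality of the factor $\sqrt{d\log K}$. We have not optimized the numerical constants, most of whose size comes from $B$.

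\item \textbf{The factor $\log K$ in the leading term.}
The proof needs $B$ to be of order $\log K$ only for the union bound at the end of Lemma~\ref{lem:gaps}. We do not resolve the question of~\cite{ZT26} whether a BOBW algorithm can have leading term $\cO(c^*\log T)$.

\item \textbf{Infinite action sets.}
Zhao and Tan also analyze a second algorithm for sharp instances with infinitely many actions. That separate result is not treated here. An extension of our argument would need a substitute for the same union bound, as well as control of the penalized reference action used by that algorithm.
\end{itemize}

\subsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\appendix

\section{Additional Literature Review}\label{app:literature}

Exponential weights with exploration driven by empirical gaps goes back to EXP3++~\cite{SS14}. For linear bandits, Lee et al.~\cite{LLW21} insert estimated gaps into the allocation problem of~\cite{LS17}. The program \eqref{eq:program}, and the idea of measuring increments relative to a shifted loss difference on a recent window, come from~\cite{ZT26}.

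Our tools also have precedents. The potential in Lemma~\ref{lem:potential} is the textbook one for exponential weights~\cite{CL06}. Zhan, Han and Zhang~\cite{ZHZ25} use the FTRL regret analysis, together with second-moment estimates, to bound the running maximum of the optimal arm's shifted loss for Tsallis-INF. Formula \eqref{eq:solution} is the usual solution of a random difference equation; see, for example,~\cite{Kes73}. Step~4 is related to the self-bounding technique~\cite{WL18,ZS21}, although the quantity that bounds itself here is the cumulative penalty and stability cost. With full information, Mourtada and Ga\"iffas~\cite{MG19} showed that Hedge with learning rate of order $t^{-1/2}$ has bounded stochastic regret, by separating a burn-in from later rounds. Ito~\cite{Ito21} proved a corruption term $\cO(\sqrt{C\log K/\Dm})$ in that setting.

\section{Proof of Theorem~\ref*{thm:main}}\label{app:theorem}

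Since $\Lambda$ and $B$ are $\cO(\log K)$, by Proposition~\ref{prop:main} it suffices to find a sampling allocation $n^\circ$ with $c^{n^\circ}\le2c^*$. A large multiple of the all-ones vector satisfies \eqref{eq:allocation}, so $c^*<\infty$.

If $a^*$ alone spans $\R^d$, a large mass at $a^*$ is a sampling allocation of cost zero. Otherwise, choose a unit vector $v\perp a^*$ and an action $a$ with $v^\top a\ne0$. For every sampling allocation $n$, Cauchy--Schwarz and \eqref{eq:allocation} give
\[
(v^\top a)^2\le\|a\|_{M(n)^{-1}}^2\,\|v\|_{M(n)}^2\le2\sum_{b\ne a^*}n_b\le\frac{2c^n}{\Dm}\,.
\]
Hence $c^*>0$, and $n^\circ$ exists by the definition of the infimum.\qed

\section{Feasibility of the Sampling Program}\label{app:feasible}

We include the verification from~\cite{ZT26} that the algorithm is well defined. Let $\pi$ be the Kiefer--Wolfowitz design, and put $p=(1-\Gamma_t)q_t+\Gamma_t\pi$ and $M=M(p)$. Clearly \eqref{eq:mix} holds. Since $M\succeq\Gamma_tM(\pi)$, every $z$ in the convex hull of $\cA$ has $\|z\|_{M^{-1}}^2\le d/\Gamma_t=\beta_t/4$. For such $z$ and all $a,b\in\cA$, it follows that
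\[
\|a-z\|_{M^{-1}}^2\le\beta_t\,,\qquad|(a-z)^\top M^{-1}b|\le\beta_t/2\,.
\]
The choice $z=r_t$ gives \eqref{eq:mag} and \eqref{eq:var}. The choice $z=\bar a_t$ shows that every argument of $\chi$ in \eqref{eq:stab} lies in $[-\frac12,\frac12]$. Using $M\succeq\frac34M(q_t)$, we obtain
\[
\cC_t(p)\le\frac3{2\beta_t}\sum_aq_{t,a}\|a-\bar a_t\|_{M^{-1}}^2
\le\frac3{2\beta_t}\operatorname{Tr}\bigl(M^{-1}M(q_t)\bigr)\le\frac{2d}{\beta_t}\,.
\]
So the feasible set is nonempty. It is compact, because $M(p)\succeq\frac34M(q_t)\succ0$ under \eqref{eq:mix}, which makes the other constraints continuous in $p$. The minimum is therefore attained.

For each value of $r_t$, the objective and the constraints are jointly continuous in $p$ and $\widehat L_{t-1}$. A measurable tie-breaking rule thus exists by the measurable maximum theorem~\cite[Theorem~18.19]{AB06}: the minimizers of a Carath\'eodory function over a measurable correspondence with nonempty compact values admit a measurable selection.\qed

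\end{document}
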